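\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\ent}{\mathsf H}
\newcommand{\capy}{\mathsf C}
\newcommand{\rd}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Can a Physical System Encode Its Own Law?\\[2mm]
\large A Coding Theorem for Movable, Compactly Supported Potentials\\
When Only Readouts Are Charged}
\author{Claude}
\date{Autonomous unpublished manuscript}

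\begin{document}
\maketitle

\begin{abstract}
The information needed to describe a physical law gives a lower bound on the cost of recovering it. The bound need not be attainable, since nobody who knows the law is available to encode it. We show that a basic mechanical system can be made to do the encoding itself. A particle moves in an unknown, compactly supported potential with Lipschitz gradient, either without friction or, in dimension at least two, with known linear friction. The experimenter resets the particle exactly, moves the source of the potential within a fixed ball, and pays only for Gaussian readouts of a bounded, nonconstant position sensor. For every compact class of potentials and every $N$, the minimax risk from $N$ readouts equals the distortion of the best length-$N$ feedback code whose encoder knows the potential. If the metric entropy of the class grows faster than logarithmically, the least expected number of readouts is asymptotic to the worst-prior rate--distortion function divided by the capacity of the least informative admitted sensor. For Sobolev balls the same formula holds under a hard budget, with an explicit constant. We give no bound on the duration of the experiments, and the formula can fail when time is charged.
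\end{abstract}

\tableofcontents

\section{Introduction}
An experiment puts a question to a physical system. Most instruments can put only a few kinds of question, such as how large the force is at one point or where an object lands after release. Their answers may repeat what is already known or describe details finer than anyone needs. This report concerns a setting in which every question about the law can be asked, and determines what recovery then costs.

Consider a potential that is flat except for a small bump at one of $M$ sites. Naming the site takes $\log M$ nats. A perfect force meter nevertheless needs on the order of $M$ readings, because each reading inspects one site. Someone who knew the site could do much better. By placing a particle at a suitable sequence of positions in front of a noisy sensor of capacity $\capy$, that person could signal the site in about $(\log M)/\capy$ readings \citep{shannon1948}. The question is whether an experimenter who does not know the site can do as well.

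\citet{yuan2026} formulate law recovery in these terms. They prove that the information supplied by an apparatus must be at least the rate--distortion function of the law \citep{shannon1959}. They also stress that this condition is only necessary, because the experimenter cannot choose the encoder, and they give an apparatus for which it is not sufficient. Their minimax costs are far above the description length. Lipschitz fields in $d$ variables take order $\eps^{-d/2}$ nats to describe at squared error $\eps$, but take order $\eps^{-(d+4)/2}$ state readouts under constant inputs, the rate also found by \citet{schoetz2026} and \citet{siebel2026}.

We show that the encoder can be chosen freely for a particle in a compactly supported potential whose source can be moved. Given any code, the source can be shaken so that the particle visits the positions of the codeword assigned to a fine quantization of the true potential. The same shaking is used for all candidate potentials. When only readouts are charged, optimal experimental design therefore coincides with optimal source--channel coding at every finite budget. The class of potentials is an arbitrary compact set, and no member is excluded as degenerate.

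Sensitivity alone would not give this conclusion. Unstable dynamics can make small differences visible through noise \citep{berliner1991}, but an optimal code must also ignore differences below the target accuracy and arrange the remaining ones into codewords. Our construction obtains this control algebraically. Rapid motion of the source isolates Fourier coefficients of the potential. Suitable sequences of such motions multiply the coefficients together. The Stone--Weierstrass theorem then supplies every continuous function of the potential as seen from the particle.

The closest earlier work is ensemble control, which steers a parametrized family of systems with one input by combining Lie brackets with polynomial approximation \citep{li2006,agrachev2016}. Here the parameter is the whole potential, and it must be processed using only its own force. Time-averaged potentials are used in atomic physics \citep{henderson2009}. The multiplication step without friction is the effective-potential principle of vibrational control \citep{bullo2002}, organized as in the saturation method of \citet{agrachev2005} and \citet{duca2021}. Prescribing a gradient off a thin set follows \citet{alberti1991}. Processing an unknown parameter before measuring it is also an idea of quantum sensing \citep{sinanan2024}. Noisy search with arbitrary questions is classical \citep{jedynak2012}; there the availability of the questions is an assumption. The coding arguments we use are standard. The contribution is the encoding theorem and the resulting equality between experiments and codes.

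Section~\ref{sec:problem} describes the apparatus. Section~\ref{sec:encode} states the encoding theorem, Section~\ref{sec:codes} turns codes into experiments, and Section~\ref{sec:cost} computes the cost of recovery. Section~\ref{sec:cases} compares other forms of access. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
Let $\B_r$ be the closed ball of radius $r$ about the origin of $\R^n$, and put $\B=\B_1$. A world $w=(V,H)$ consists of a potential and a sensor. The input $u(t)$ displaces the source of the potential, and the position of the particle obeys
\begin{equation}\label{eq:model}
 \mu\ddot q+\gamma\dot q=-\nabla V\bigl(q-u(t)\bigr),
 \qquad u(t)\in U=\B_5 .
\end{equation}
When $\mu=0$ this is a first-order system with state $q$.

\begin{assumption}[World class]\label{ass}
The world class is $\V\times\mathcal H$, where:
\begin{enumerate}[label=(\roman*),nosep]
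\item $\V$ is a nonempty set of potentials, compact in $C^1(\R^n)$. Each vanishes outside $\B$ and has an $L$-Lipschitz gradient.
\item The constants $\mu,\gamma\ge0$ are known. Either $\gamma=0<\mu$ (the frictionless case), or $\gamma>0$ and $n\ge2$ (the dissipative case).
\item $\mathcal H$ is a nonempty set of continuous, nonconstant maps $\B\to\R^s$, compact in the uniform norm. Outside $\B$ a sensor returns its value at the nearest point of $\B$.
\end{enumerate}
\end{assumption}
The sensor need not be known or injective. A single radial reading is allowed.

An episode sets a known initial state exactly, applies a piecewise constant input, and takes finitely many readings
\[
 Y_i=H(q(t_i))+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_s),
\]
with independent noise and known $\sigma>0$. Its input and readout times are fixed before it starts. A procedure chooses episodes, and decides when to stop, from earlier readings and independent randomness. Each readout costs one unit, while resets and time are free. This is the case $c_{\rm r}=c_{\rm t}=0$ of the cost model of \citet{yuan2026}.

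The target is the force $F_V=-\nabla V$, with loss
\[
 \rho(F,\widehat F)^2=\frac1{|\B|}\int_\B|F-\widehat F|^2\,dq .
\]
Let $\mathfrak R^\star(N)$ be the infimum of $\sup_w\E_w\rho(F_V,\widehat F)^2$ over procedures that never take more than $N$ readouts. Among procedures with worst-case risk at most $\eps$ and some finite cap on readouts, let $B^\star(\eps)$ be the least cap. Let $\overline B^\star(\eps)\le B^\star(\eps)$ be the infimum of the worst-case expected number of readouts.

Put $\F_0=\{F_V:V\in\V\}$, and let $\ent(r)$ be the logarithm of the least number of $\rho$-balls of radius $r$, centered in $\F_0$, that cover it. For a prior $P$ on $\F_0$, define
\[
 \rd_P(\eps)=\inf\bigl\{I(F;\widetilde F):F\sim P,\ \E\rho(F,\widetilde F)^2\le\eps\bigr\},
 \qquad \rd^\star(\eps)=\sup_P\rd_P(\eps).
\]
Information is measured in nats. The covering bound and Corollary~4.2 of \citet{yuan2026} give, for $0<\eta<1$,
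\begin{equation}\label{eq:sandwich}
 (1-\eta)\,\ent\bigl(2\sqrt{\eps/\eta}\bigr)-\log2\le\rd^\star(\eps)\le\ent(\sqrt\eps).
\end{equation}
The apparatus enters through one number,
\[
 \capy=\inf_{H\in\mathcal H}\capy(H),\qquad
 \capy(H)=\sup_X I\bigl(X;H(X)+\xi\bigr),
\]
where $X$ ranges over random points of $\B$. Assumption~\ref{ass}(iii) gives $0<\capy<\infty$.

\section{What Experiments Can Encode}\label{sec:encode}
A code may be discontinuous, whereas trajectories depend continuously on the potential. We therefore quantize the potential and place the cell boundaries at random, so that any given potential is unlikely to lie near one. The zero potential is special because it cannot move a particle at rest. Apart from these two points, the code is unrestricted.

\begin{theorem}[Self-encoding]\label{thm:encode}
Let Assumption~\ref{ass}(i)--(ii) hold and let $\delta>0$. There is a random seed with finitely many values that determines a Borel set $\mathcal G\subset\V$ and a Borel map $V\mapsto V^\sharp$ from $\V$ onto a finite subset of $\V$, with the following properties.
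\begin{enumerate}[label=(\alph*)]
\item Every $V\in\V$ satisfies $\|\nabla V-\nabla V^\sharp\|_\infty\le\delta$ and $\Pr\{V\in\mathcal G\}\ge1-\delta$. If $0\in\V$, then $0^\sharp=0$.
\item Fix the seed, a point $q_0\in\B$, and any maps $E_1,\ldots,E_N$ from the range of $\sharp$ to $\B$, with $E_i(0)=q_0$ if $0\in\V$. There is one episode, starting at rest at $q_0$, whose trajectory $q_V$ in the potential $V$ satisfies
\[
 |q_V(t_i)-E_i(V^\sharp)|\le\delta
 \qquad\text{for all }V\in\mathcal G\text{ and }1\le i\le N.
\]
\end{enumerate}
\end{theorem}

The mechanism begins with the identity $\int\nabla V=0$. Sweeping the source uniformly over $U$ cancels its force. Lingering slightly longer at some displacements than at others produces a weak potential $V*\kappa$, where the kernel $\kappa$ may take either sign. Free time compensates for the weakness. A sinusoidal kernel gives the real or imaginary part of
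\begin{equation}\label{eq:Ak}
 A_k(V,q)=\int V(q-u)e^{ik\cdot u}\,du=\widehat V(k)e^{ik\cdot q}.
\end{equation}
Without friction, a strong impulse, a short flight, and the opposite impulse leave a residual impulse that is quadratic in the potential. With friction, Lie brackets play the same role. Either operation generates products of the $A_k$. Compact support makes $\widehat V$ continuous, so vanishing coefficients in these products can be avoided by perturbing the frequencies. This is why the theorem needs no genericity assumption. Appendix~\ref{app:encode} gives the proof.

The source may instead be held fixed while a spatially uniform force of unrestricted strength is applied. For smooth $u$, the relative position $z=q-u$ satisfies
\[
 \mu\ddot z+\gamma\dot z=-\nabla V(z)+f(t),\qquad f=-\mu\ddot u-\gamma\dot u .
\]
Changing $u$ on a set of times of small measure changes $q$ uniformly little. We may thus make $u$ smooth and zero near the start and the readouts, where $z=q$. The results of Sections~\ref{sec:encode}--\ref{sec:cost} consequently hold for this actuator as well.

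\section{From Codes to Experiments}\label{sec:codes}
Suppose now that a transmitter knows $V$ and can place the particle by hand. A code of length at most $N$ has a shared random seed and Borel encoders $e_i\in\B$, each depending on $V$, the seed, and the earlier readings. The receiver observes $Y_i=H(e_i)+\xi_i$. Using only the readings and the seed, it stops by time $N$ and returns an estimate. Let $\mathfrak D(N)$ be the infimum of the worst-case risk of such codes. The dynamics play no part in this definition.

\begin{theorem}[Experiments equal codes]\label{thm:codes}
Under Assumption~\ref{ass}, for every integer $N\ge0$,
\begin{equation}\label{eq:equal}
 \boxed{\ \mathfrak R^\star(N)=\mathfrak D(N).\ }
\end{equation}
More precisely, given a code of length at most $N$ and $\eta>0$, some procedure with at most $N$ readouts exceeds the code's worst-case risk and worst-case expected length by at most $\eta$. One episode suffices if the code has fixed length, uses no feedback, and assigns a fixed constant word to the zero potential whenever $0\in\V$.
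\end{theorem}

\begin{proof}
In any experiment, the position at the $i$th readout is a function of $V$, the randomness of the procedure, and the earlier readings. Its projection onto $\B$ is an encoder with the same readings. Hence $\mathfrak R^\star(N)\ge\mathfrak D(N)$.

Conversely, fix a code. Project its output onto the closed convex hull of $\F_0$. This does not increase the loss, and it bounds $\rho(F_V,\widehat F)$ by $D=\operatorname{diam}\F_0$. Round the encoders to a finite $\delta$-net of $\B$, and draw the seed of Theorem~\ref{thm:encode} independently. There are finitely many maps from the range of $\sharp$ to the net. For each, fix a one-readout episode supplied by that theorem, taking $q_0$ to be the image of $0$ if $0\in\V$. At step $i$, execute the episode for the map $V^\sharp\mapsto e_i$ determined by the current history. Use the code's stopping rule and decoder. This defines a measurable procedure.

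Let $\varpi$ be a common modulus of continuity for $\mathcal H$. If $V\in\mathcal G$, then at each history the next reading is within total variation $\varpi(2\delta)/\sigma$ of the code's reading in the world $(V^\sharp,H)$. The two records can therefore be coupled to agree except with probability $p=\delta+N\varpi(2\delta)/\sigma$. The worst-case risk increases by at most $D^2p+2D\delta$, and the worst-case expected length by at most $Np$. Both tend to zero with $\delta$. For the final assertion, apply Theorem~\ref{thm:encode} to all $N$ encoders at once.
\end{proof}

The first paragraph of the proof does not use~\eqref{eq:model}. No additional actuator, and no assistant who knows the potential and moves the particle, could lower the risk attainable through this sensor.

\section{The Exact Cost of a Physical Law}\label{sec:cost}
Equation~\eqref{eq:equal} reduces the cost of recovery to compression and channel coding.

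\begin{theorem}[Coding theorem for experiments]\label{thm:cost}
Let Assumption~\ref{ass} hold and let $0<\eta<1$. There is a constant $A$, depending on $\eta$, the world class, and $\sigma$, such that for all sufficiently small $\eps$,
\begin{align}
 \frac{\rd^\star(\eps)}{\capy}\le\overline B^\star(\eps)
 &\le(1+\eta)\frac{\rd^\star(\eps)}{\capy}+A\log\frac1\eps,\label{eq:mean}\\
 \frac{\rd^\star(\eps)}{\capy}\le B^\star(\eps)
 &\le(1+\eta)\frac{\ent\bigl((1-\eta)\sqrt\eps\bigr)}{\capy}+A\log\frac1\eps.\label{eq:hard}
\end{align}
If the sensor is known, the upper bound in~\eqref{eq:hard} is achieved by a single randomly chosen episode. If $\ent(r)/\log(1/r)\to\infty$ as $r\to0$, then
\begin{equation}\label{eq:shannon}
 \boxed{\ \overline B^\star(\eps)\sim\rd^\star(\eps)/\capy\qquad(\eps\to0).\ }
\end{equation}
\end{theorem}

Appendix~\ref{app:cost} proves the theorem. The mass and the friction do not appear in the bounds, and partial observation affects the leading term only through $\capy$. For the class of all potentials allowed by Assumption~\ref{ass}(i), $\ent(r)$ has order $r^{-n}$ \citep{kolmogorov1959}, so $B^\star(\eps)$ has order $\eps^{-n/2}$.

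For a general class, the two sides of~\eqref{eq:hard} involve resolutions that differ by a constant factor, through~\eqref{eq:sandwich}. For Sobolev balls they have the same leading term. Write $\omega_n=|\B|$, and let $|D^{j}V|^2$ be the sum of the squares of all ordered partial derivatives of order $j$.

\begin{corollary}[Exact constant under a hard budget]\label{cor:sobolev}
Let Assumption~\ref{ass}(ii)--(iii) hold. Let $m>1+n/2$ be an integer, let $S>0$, and let $\V$ consist of the $V\in H_0^{m+1}(\operatorname{int}\B)$ with $\omega_n^{-1}\int|D^{m+1}V|^2\le S^2$. As $\eps\to0$,
\[
 B^\star(\eps)\sim\frac{\rd^\star(\eps)}{\capy}
 \sim\frac{m\,\omega_n^2}{n\,(2\pi)^n\,\capy}\left(\frac{S^2}{\eps}\right)^{n/(2m)} .
\]
If the sensor is known, one episode attains this budget asymptotically.
\end{corollary}

The budget converse of \citet[Theorem~4.1]{yuan2026} lies between $\rd^\star(\eps)/\capy$ and $B^\star(\eps)$. On these classes it is therefore an asymptotic equality. The squared error after $N$ readouts has order $N^{-2m/n}$, while nonparametric regression at the same smoothness gives $N^{-2m/(2m+n)}$ \citep{stone1982}.

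\section{Direct Measurement, Constant Inputs, and Time}\label{sec:cases}
We return to the hidden bump. It shows that the gain is larger than anything obtained by removing the noise from pointwise measurements. A second example shows the role of free time. Fix a nonzero smooth potential $\phi$ supported in $\B$.

\begin{proposition}[Other forms of access]\label{prop:cases}
Let Assumption~\ref{ass}(ii)--(iii) hold. For both classes below, $B^\star(\eps)=O(\log(1/\eps))$.
\begin{enumerate}[label=(\alph*)]
\item Let $\V=\{0\}\cup\{\ell^2\phi((\cdot-b)/\ell):0<\ell\le\frac12,\ |b|\le\frac12\}$. Reaching risk $\eps$ from noiseless point evaluations of the force requires $\Omega(\eps^{-n/(n+2)})$ evaluations. With constant inputs it requires $\Omega(\eps^{-(n-1)/(n+2)})$ episodes, even if whole trajectories are observed exactly.
\item Let $\V=\{\theta\phi:0\le\theta\le1\}$, with a known Lipschitz sensor. If elapsed time has a fixed positive price, the hard budget is $\Omega(\eps^{-1/5})$.
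\end{enumerate}
\end{proposition}

\begin{proof}
Both force classes are Lipschitz images of bounded finite-dimensional sets, so~\eqref{eq:hard} gives the upper bound. For the lower bounds we use the two-world inequality of \citet[Appendix~B]{yuan2026}. If two forces are at distance $\Delta$ and their records are within total variation $1/2$, the worst-case risk is at least $\Delta^2/8$.

For (a), choose $\ell\asymp\eps^{1/(n+2)}$ so that a bump has squared distance $16\eps$ from zero. Place $M\asymp\ell^{-n}$ disjoint candidate bumps on a grid. A point evaluation meets at most one. Under $V=0$, the path $q-u$ of a constant-input episode lies on a line, which meets $O(1/\ell)$ of them. If at most $M/2$ candidates are met under $V=0$, some candidate is missed with probability at least $1/2$. Its record then agrees with that of $V=0$, so the risk is at least $2\eps$.

For (b), choose $\theta\asymp\sqrt\eps$ so that $\theta\phi$ has squared distance $16\eps$ from zero. The positions in the two worlds differ by $O(\theta(t+t^2))$ at time $t$, under any input. A budget $B\ge1$ allows at most $B$ readouts, at times $O(B)$. The divergence between the records is $O(\theta^2B^5)$, and Pinsker's inequality completes the proof.
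\end{proof}

\section{Consequences and Scope}
For the apparatus studied here, the rate--distortion requirement is sufficient as well as necessary. The experimenter's ignorance of the law costs no readouts, because the force acting on the particle carries out the encoding. Bounds for finite-length joint source--channel codes with feedback transfer to this recovery problem without loss.

The physical assumptions matter. A nonconservative force that always points to the right can never move a particle at rest to the left. Theorem~\ref{thm:encode} also fails for $n=1$ and $\mu=0$ on classes containing translates: a scalar flow preserves order, so if $b<b'$, the positions in $V(\cdot-b)$ and $V(\cdot-b')$ always satisfy $q'<q+(b'-b)$. Compact support is used to cancel the force exactly, and long-range potentials are not covered.

The results count readouts. The proof uses nested limits and polynomial approximation, and it bounds neither the duration of an episode nor the number of input switches. It assumes exact resets and no process noise. Whether capacity can be approached on Sobolev balls in time polynomial in $1/\eps$ remains open. For general classes, the equality~\eqref{eq:shannon} is proved for expected budgets; under a hard budget we have the exact identity~\eqref{eq:equal} and the bounds~\eqref{eq:hard}.

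\appendix
\section{Proof of the Encoding Theorem}\label{app:encode}
Gradients are taken in $q$. A \emph{schedule} is a family of kernels $\kappa_\tau$, piecewise constant on a bounded interval of $\tau$, each a finite real combination of functions $\cos(k\cdot u)$ and $\sin(k\cdot u)$ with $k\in\R^n$. Put $X_\tau(V,q)=\nabla(V*\kappa_\tau)(q)$. The \emph{ideal motion} of a schedule solves $q''=X_\tau$ in the frictionless case and $q'=X_\tau$ in the dissipative case, where primes denote $d/d\tau$.

\begin{lemma}[Averaging]\label{lem:average}
Fix a schedule, times $0<\tau_1<\cdots<\tau_N$, a point $q_0$, and $\delta>0$. Some episode starting at rest at $q_0$ has its $i$th readout position within $\delta$ of the ideal position at $\tau_i$, for all $i$ and every $V\in\V$ whose ideal path from rest at $q_0$ stays in $\B_{15/4}$.
\end{lemma}

\begin{proof}
Let $\bar\kappa_\tau$ be the mean of $\kappa_\tau$ over $U$. For small $\theta>0$, the function $\varrho_\tau=|U|^{-1}-\theta(\kappa_\tau-\bar\kappa_\tau)$ is a probability density on $U$. If $|q|\le4$, then $u\mapsto V(q-u)$ is supported in $U$. Since $\int\nabla V=0$,
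\[
 -\int_U\nabla V(q-u)\varrho_\tau(u)\,du=\theta X_\tau(V,q).
\]
Consider~\eqref{eq:model} with the averaged force on the left as its right-hand side. Without friction, the time change $\tau=t\sqrt{\theta/\mu}$ gives the ideal motion exactly. With friction, take $\tau=\theta t/\gamma$ and $z=q+\mu\dot q/\gamma$. Until $q$ leaves $\B_4$ we have $|\dot q|\le\theta\sup|X|/\gamma$, so $z-q=O(\theta)$, while $z'=X_\tau(V,q)$. By Gronwall's inequality the path is within $O(\theta)$ of the ideal one, uniformly in $V$. For small $\theta$ it therefore does not leave $\B_4$.

Fix such a $\theta$. The force in~\eqref{eq:model} is bounded by $L$ and is $L$-Lipschitz in $q$ and $u$, for every $V$. Moving the mass of each $\varrho_\tau$ to a fine finite net changes the averaged force uniformly little. Now cycle through the net, spending at each point a fraction of the cycle equal to its mass. Along the averaged path, the time integral of the difference between the switched and averaged forces is of the order of the cycle length, uniformly in $V$. Gronwall's inequality gives uniform convergence as the cycle length tends to zero.
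\end{proof}

It remains to construct ideal motions. Call a continuous function or vector field on $\V\times\R^n$ \emph{covariant} if it takes equal values at $(V,q)$ and $(\widetilde V,\tilde q)$ whenever $V(q-\cdot)=\widetilde V(\tilde q-\cdot)$. By~\eqref{eq:Ak} and uniqueness of the Fourier transform, this happens exactly when every $A_k$ agrees at the two points.

A \emph{monomial} of degree $j\ge1$ is a product $A=A_{k_1}\cdots A_{k_j}$. Its frequency is $l=k_1+\cdots+k_j$, and $\nabla A=ilA$. Conjugates of monomials are monomials, because $\overline{A_k}=A_{-k}$. A monomial and its gradient depend continuously on $(k_1,\ldots,k_j)$, uniformly on compact subsets of $\V\times\R^n$.

We use the Stone--Weierstrass theorem in the following form. On a compact space, the closure of a real algebra of continuous functions contains every continuous function that vanishes wherever all members vanish and agrees at any two points where all members agree.

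\subsection{The frictionless case}
Let $W(V,q)$ and $\nabla W$ be continuous. Call $W$ a \emph{kick} if, for every $\delta>0$ and every compact set of initial states $(q,v)$, some schedule keeps the ideal position within $\delta$ of $q$ and ends with velocity within $\delta$ of $v+\nabla W(V,q)$, simultaneously for all these states and all $V\in\V$. The zero kernel gives free flight. By uniform continuity on compact sets, any finite sequence of kicks and flights can be followed by a schedule to any accuracy, uniformly in $V$. In particular, sums of kicks are kicks.

\begin{lemma}\label{lem:kick}
Every covariant $W$ with continuous gradient is a kick.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $W$ whose real multiples are all kicks. It is a linear space, it is closed under locally uniform convergence of gradients, and it contains the functions independent of $q$. Applying the kernel $a\kappa$ for time $1/a$ and letting $a\to\infty$ shows that $\re A_k,\im A_k\in\mathcal K$.

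Suppose $W\in\mathcal K$ is a real combination of real and imaginary parts of monomials. Apply the kick $aW$, fly for time $a^{-2}$, and apply the kick $-aW$. The position moves to $q_1=q+a^{-1}\nabla W(q)+a^{-2}v$, and the velocity becomes
\[
 v+a\nabla W(q)-a\nabla W(q_1)=v-\tfrac12\nabla|\nabla W|^2(q)+O(1/a).
\]
Letting $a\to\infty$ and rescaling $W$, we find that
\begin{equation}\label{eq:square}
 -b|\nabla W|^2\ \text{ is a kick for every }b\ge0.
\end{equation}

Let $A$ be a monomial of frequency $l$ with $\re A,\im A\in\mathcal K$. The sum $|\nabla\re A|^2+|\nabla\im A|^2=|l|^2|A|^2$ does not depend on $q$. Applying~\eqref{eq:square} to one summand therefore gives the positive multiples of the other, and both belong to $\mathcal K$. Take $W\in\{\re A,\im A\}$ and $\widetilde W\in\{\re A_k,\im A_k\}$. The identity
\[
 \mp2\nabla W\cdot\nabla\widetilde W=-|\nabla(W\pm\widetilde W)|^2+|\nabla W|^2+|\nabla\widetilde W|^2
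\]
and~\eqref{eq:square} show that $\nabla W\cdot\nabla\widetilde W\in\mathcal K$. Hence $\mathcal K$ contains the real and imaginary parts of
\[
 \nabla A\cdot\nabla A_k=-(l\cdot k)AA_k .
\]
Frequency tuples with $l\cdot k\ne0$ are dense. By closedness and induction on the degree, $\mathcal K$ contains the real and imaginary parts of all monomials.

Let $W$ now be covariant with continuous gradient. Fix a compact set and a smooth compactly supported mollifier $\varphi$ in $q$. By Stone--Weierstrass, $W$ is uniformly approximated on a larger compact set by real polynomials $P$ in the $A_k$. Convolution multiplies each monomial by a constant, so $P*\varphi\in\mathcal K$. Moreover $\nabla(P*\varphi)-\nabla(W*\varphi)=(P-W)*\nabla\varphi$. It follows that $W*\varphi\in\mathcal K$. Shrinking the mollifier gives $W\in\mathcal K$.
\end{proof}

\subsection{The dissipative case}
Consider bounded continuous fields $X(V,q)$ that are Lipschitz in $q$, uniformly in $V$. Call $X$ \emph{trackable} if, for every real $t$, every $\delta>0$, and every compact set of initial points, some schedule ends within $\delta$ of the time-$t$ flow of $X$ and stays within $\delta$ of the path of that flow, simultaneously for all these points and all $V$. Finite compositions of such flows can again be followed to any accuracy.

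\begin{lemma}\label{lem:flow}
Every such field that is covariant and vanishes when $V=0$ is trackable.
\end{lemma}

\begin{proof}
Trackability passes to locally uniform limits, by Gronwall's inequality with the Lipschitz constant of the limit. It passes to sums by the product formula $(e^{tX/j}e^{tY/j})^j\to e^{t(X+Y)}$. For fields with uniformly bounded derivatives of each order, it passes to the bracket $[X,Y]=DY\,X-DX\,Y$ by
\[
 \bigl(e^{-hY}e^{-hX}e^{hY}e^{hX}\bigr)^j\to e^{t[X,Y]},\qquad h=\sqrt{t/j},\quad t\ge0.
\]
Exchanging $X$ and $Y$ treats negative times. These limits are uniform in $V$, and the excursions within each factor tend to zero. Call a complex field trackable when its real and imaginary parts are.

The fields $A_kk=-i\nabla A_k$ are trackable by the definition of a schedule. For a monomial $A$ of frequency $l$ and a vector $e\in\R^n$,
\begin{equation}\label{eq:bracket}
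 [Ae,A_kk]=iAA_k\,M_{l,k}e,\qquad M_{l,k}=kk^{\mathsf T}-(l\cdot k)I .
\end{equation}
Bracketing the fields $A_{k_j}k_j$, $0\le j\le n$, successively in any order gives $i^nA_{k_0}\cdots A_{k_n}$ times a real vector that is polynomial in the frequencies. We exhibit $n$ orders whose vectors are independent at one tuple. With $e_1,\ldots,e_n$ the standard basis and $\theta$ small, take
\[
 k_0=e_1,\qquad k_1=\theta e_1,\qquad k_j=\theta(e_1+e_j)\quad(2\le j\le n).
\]
Once $k_0$ has been used, $l=e_1+O(\theta)$, and every later step has $M_{l,k_j}=-\theta(I+O(\theta))$. An order beginning with $k_0$ thus gives a nonzero multiple of $e_1+O(\theta)$. For $j\ge2$, an order beginning with $k_1,k_j,k_0$ gives $\theta^3e_j$ after the first bracket and $-2\theta^4e_j$ after the second. It ends with a nonzero multiple of $e_j+O(\theta)$.

The determinant of these $n$ vectors is therefore a nonzero polynomial in the frequencies, and it is nonzero on a dense set. Passing to limits, $Ae$ is trackable for every monomial of degree $n+1$ and every $e$. The polynomial $\det M_{l,k}=(-l\cdot k)^{n-1}(|k|^2-l\cdot k)$ is also nonzero. Induction using~\eqref{eq:bracket} gives the same conclusion for all higher degrees.

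Monomials of degree at least $n+1$ span an algebra containing $(\re A_k)^{2n+1}$ and $(\im A_k)^{2n+1}$. This algebra separates the same points as the $A_k$, and its members all vanish only when $V=0$. Stone--Weierstrass, applied to each component, proves the lemma.
\end{proof}

\subsection{Quantizing the potential and tracing its codeword}
\begin{proof}[Proof of Theorem~\ref{thm:encode}]
Covariant functions can depend on the shape of the potential and on the position of the particle relative to it. We quantize in these variables. Fix a small $h>0$ and an $h$-net $y_1,\ldots,y_d$ of $\B_2$. Define
\[
 c(V)=\frac{\int qV(q)^2\,dq}{\int V(q)^2\,dq}\in\B,\qquad
 \Theta(V)=\bigl(V(c(V)+y_j)\bigr)_{j\le d},\qquad y=q-c(V),
\]
with $c(0)=0$. The centroid $c$ is continuous away from $0$, and $\Theta$ is continuous everywhere. If $V(q-\cdot)=\widetilde V(\tilde q-\cdot)\ne0$, the two pairs have the same $\Theta$ and the same $y$.

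Partition $\R^d\times\R^n$ into half-open cubes $\alpha\times\beta$ of side $h$. Shift the grid by $(jh/K)(1,\ldots,1)$, where the seed $j$ is uniform on $\{1,\ldots,K\}$. The \emph{core} of a cube consists of its points at distance more than $h/K$ from every face. Let $\mathcal G$ be the set of $V$ for which $(\Theta(V),c(V))$ lies in a core. Each coordinate is too close to a face for at most three seeds. Hence $\Pr\{V\notin\mathcal G\}\le3(d+n)/K\le\delta$ for large $K$.

Let $\alpha_0$ be the cube of $\R^d$ containing $0$. If $\Theta(V)\in\alpha_0$, then $\|V\|_\infty\le(1+L)h$, and we set $V^\sharp=0$. If $0\notin\V$, this case does not occur for small $h$. For each occupied cell with $\alpha\ne\alpha_0$, choose one member $V_{\alpha\beta}$ and set $V^\sharp=V_{\alpha\beta}$ on the cell. The potentials are $L$-Lipschitz, so $\|V-V^\sharp\|_\infty=O(h)$. Their gradients are $L$-Lipschitz, so $\|\nabla V-\nabla V^\sharp\|_\infty=O(\sqrt h)$. This proves (a).

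Choose smooth functions $\psi_\alpha$ and $\chi_\beta$ that equal one on the cores of $\alpha$ and $\beta$ and have compact support in their interiors. For $\alpha\ne\alpha_0$, the factor $\psi_\alpha(\Theta(V))$ vanishes near $V=0$. Its product with any smooth function of $y$ is therefore continuous and covariant, with continuous gradient. Every operation below is a sum of such products. A particle with $\Theta(V)\in\alpha_0$ consequently stays at rest at $q_0=E_i(0)$, as required. We now follow a potential $V\in\mathcal G$ in a cell with $\alpha\ne\alpha_0$.

\emph{Without friction.} By Lemma~\ref{lem:kick}, the following functions and their negatives are kicks, the sums running over occupied cells:
\begin{align*}
 W_i&=\sum_{\alpha\ne\alpha_0,\ \beta}\psi_\alpha(\Theta(V))\,\chi_\beta(q_0-y)\,
       \bigl(E_i(V_{\alpha\beta})-q_0\bigr)\cdot y,\\
 W_\circ&=-\tfrac12|y|^2\sum_{\alpha\ne\alpha_0}\psi_\alpha(\Theta(V)).
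\end{align*}
At $q=q_0$ we have $q_0-y=c(V)$, which lies in an open core. The kick $W_i$ thus gives velocity exactly $E_i(V^\sharp)-q_0$. Next perform six rounds, each a unit flight followed by the kick $W_\circ$. The first flight ends at $E_i(V^\sharp)$, where we place the $i$th readout. One round acts by
\[
 (y,v)\longmapsto(y+v,-y),
\]
and this linear map has order six. The six rounds therefore restore the state, and the kick $-W_i$ returns the particle to rest at $q_0$.

Write $a=q_0-c(V)$ and $b=E_i(V^\sharp)-c(V)$. The path of $y$ is the polygon with vertices $a,\,b,\,b-a,\,-a,\,-b,\,a-b$, each of norm at most $2$. Hence $|q|\le3$ throughout. Repeat the sequence for $i=1,\ldots,N$.

\emph{With friction.} Fix $\alpha\ne\alpha_0$, and let $c_\beta$ be the centers of the cubes $\beta$ occupied with it. For each $i$, choose distinct points $z_{i\beta}$ within $h$ of $E_i(V_{\alpha\beta})-c_\beta$, and put $z_{0\beta}=q_0-c_\beta$. For small $h$ all these points lie in the open ball of radius $5/2$. Since $n\ge2$, that ball stays connected when finitely many points are removed. Moving one point at a time, through unoccupied positions if necessary, gives a finite composition of flows of smooth fields supported in the ball that carries $(z_{i-1,\beta})_\beta$ to $(z_{i\beta})_\beta$.

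Fix these flows. Precede them by a flow that contracts each of the disjoint sets $q_0-\operatorname{core}(\beta)$ toward $z_{0\beta}$. Make this contraction so strong that the image of the set after stage $i$ is within $h$ of $z_{i\beta}$, for every $i\le N$. By Lemma~\ref{lem:flow}, each field $Y$ used here gives a trackable field $\psi_\alpha(\Theta(V))Y(y)$, which leaves potentials in other cubes $\alpha$ at rest. At each stage, execute these fields for every $\alpha$ in turn and then take the readout. The position $q=y+c(V)$ is then within $(2+\sqrt n)h$ of $E_i(V^\sharp)$, and $|q|\le7/2$ throughout.

In either case, take $h$ small, follow the finite sequence of operations by a sufficiently accurate schedule, and apply Lemma~\ref{lem:average}. This proves (b).
\end{proof}

\section{Information Bounds and Codes}\label{app:cost}
We first record a channel code based on threshold decoding, preceded by a training phase when the sensor is unknown.

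\begin{lemma}\label{lem:channel}
For each $\eta>0$ there is $A$ such that, for $M\ge1$ and $0<p\le1/2$, one of $M$ messages can be sent in at most $(1+\eta)(\log M)/\capy+A\log(1/p)$ readings, with error probability at most $p$ for every message and every $H\in\mathcal H$. No feedback is needed if the sensor is known.
\end{lemma}

\begin{proof}
Fix a small $\theta>0$. If the sensor is known, put $\widehat H=H$. Otherwise send each point of a fine finite net of $\B$ a total of $O_\theta(\log(1/p))$ times. By equicontinuity and Gaussian tails, the averages select a member $\widehat H$ of a fixed finite subset of $\mathcal H$ with $\|\widehat H-H\|_\infty\le\theta$, except with probability $p/3$.

Choose a distribution $\pi$ on $\B$ whose information under $\widehat H$ is at least $\capy-\theta$. Draw $M$ words of length $N$ with independent letters from $\pi$. With $g$ the noise density, score a letter against a reading by
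\[
 \iota(q,y)=\log\frac{g(y-\widehat H(q))}{\int g(y-\widehat H(q'))\,\pi(dq')},
\]
and return a word whose total score is at least $\log(3M/p)$. A wrong word is independent of the readings, and $\int e^{\iota(q,y)}\pi(dq)=1$. By Markov's inequality and a union bound, some wrong word passes with probability at most $p/3$.

Let $b$ bound the norms of all sensor values. The score is $2b/\sigma^2$-Lipschitz in $y$ and bounded at $y=0$. The letters of the true word therefore have independent, uniformly sub-Gaussian scores with mean at least $\capy-\theta-2b\theta/\sigma^2$. For small $\theta$ this exceeds $\capy/(1+\eta)$. Take $N=\lceil(1+\eta)(\log M)/\capy+A'\log(1/p)\rceil$ with $A'$ large. The threshold is then at most $N\capy/(1+\eta)$, and the true word fails with probability at most $e^{-cN}\le p/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Lower bounds.} Fix a procedure with risk at most $\eps$, a prior $P$, and a sensor $H$. Given the seed and the earlier readings, it is determined whether an $i$th readout occurs. If it does, its conditional information about $V$ is at most $\capy(H)$. The chain rule and data processing give
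\[
 \rd_P(\eps)\le I(F_V;\widehat F)\le\capy(H)\,\E[\text{number of readouts}].
\]
Take the supremum over $P$ and the infimum over $H$.

\emph{Hard budget.} Let $D\ge1$ bound $\operatorname{diam}\F_0$. Send the index of a nearest center in a cover of radius $(1-\eta)\sqrt\eps$, using Lemma~\ref{lem:channel} with $p=\eta\eps/(2D^2)$. The risk is at most $(1-\eta)^2\eps+\eta\eps/2<\eps$. Theorem~\ref{thm:codes} gives~\eqref{eq:hard}.

For a known sensor, choose $q_0,q_1\in\B$ with $H(q_0)\ne H(q_1)$. Prefix the word of every nonzero potential with $O(\log(1/\eps))$ copies of $q_1$, and give the zero potential the constant word $q_0$. The decoder first tests the prefix, with error at most $p/2$, and returns zero if it finds $q_0$. The risk remains below $\eps$, and the last assertion of Theorem~\ref{thm:codes} applies.

\emph{Expected budget.} We use a worst-case form of one-shot variable-length compression; compare \citet{posner1971} and \citet{li2018}. The forces are bounded and Lipschitz, so $\ent(r)=O(r^{-n})$ \citep{kolmogorov1959}. Put $\zeta=\eps^{n+2}$ and $\eps'=\eps-K\zeta$, with a constant $K$ chosen below. The function $\rd^\star$ is convex, being a supremum of convex functions. For small $\eps$,
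\[
 R:=\rd^\star(\eps')\le\rd^\star(\eps)+(2K\zeta/\eps)\,\rd^\star(\eps/2)\le\rd^\star(\eps)+1 .
\]
Let $\mathcal N\subset\F_0$ be a $\zeta$-net with $\log|\mathcal N|=O(\zeta^{-n})$, and let $\mathcal Z$ be its convex hull. For $\lambda\ge0$, $f\in\mathcal N$, and a distribution $\nu$ on $\mathcal Z$, put
\[
 G_\lambda(f,\nu)=-\log\int e^{-\lambda\rho(f,z)^2}\nu(dz).
\]
For any prior $P$ on $\mathcal N$, take a reconstruction kernel $Q_f$ with distortion at most $\eps'$ and information at most $R+1$. Projection lets us assume that it takes values in $\mathcal Z$. Let $\nu$ be its output distribution. Gibbs' inequality gives $G_\lambda(f,\nu)\le\operatorname{KL}(Q_f\|\nu)+\lambda\int\rho(f,z)^2Q_f(dz)$, whose $P$-average is at most $R+1+\lambda\eps'$. Since $G_\lambda$ is continuous and convex in $\nu$, the minimax theorem yields $\nu_\lambda$ with
\[
 G_\lambda(f,\nu_\lambda)\le R+1+\lambda\eps'\qquad\text{for every }f\in\mathcal N .
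\]

Let $\Lambda=\lceil\zeta^{-2}\rceil$. From now on, let $\nu$ be the equal mixture of $\nu_0,\ldots,\nu_\Lambda$ and the uniform distribution on $\mathcal N$. For $t\in\mathcal T=\{\zeta,2\zeta,\ldots,\lceil D^2/\zeta\rceil\zeta\}$, put
\[
 \ell_f(t)=-\log\nu\{z:\rho(f,z)^2\le t\},\qquad 0\le\ell_f(t)\le\log\bigl((\Lambda+2)|\mathcal N|\bigr).
\]
Rounding the squared distance up to $\mathcal T$ gives $e^{-G_\lambda(f,\nu)}\le\sum_{t\in\mathcal T}e^{-\ell_f(t)-\lambda(t-\zeta)}$. Consequently
\[
 \min_{t\in\mathcal T}\bigl[\ell_f(t)+\lambda(t-\zeta-\eps')\bigr]\le R',\qquad R'=R+O(\log(1/\eps)).
\]
This follows first for integers $0\le\lambda\le\Lambda$. It extends to all $\lambda\in[0,\Lambda]$, since rounding $\lambda$ changes the bracket by at most $D^2$. A second application of the minimax theorem gives, for each $f$, a random $t\in\mathcal T$ with
\[
 \E\ell_f(t)+\Lambda(\E t-\zeta-\eps')_+\le R'.
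\]
For small $\eps$ we have $R'\le1/\zeta$. Hence $\E\ell_f(t)\le R'$ and $\E t\le\eps'+2\zeta$.

The code shares independent samples $Z_1,Z_2,\ldots$ from $\nu$. Put $p=\zeta^{n+1}$. The encoder takes a net point $f$ nearest to $F_V$, draws $t$, and sets $k=\lceil\ell_f(t)+\log(1/p)\rceil=O(\zeta^{-n})$. Except with probability $e^{-1/p}\le p$, some index $j\le\lceil e^k\rceil$ has $\rho(f,Z_j)^2\le t$. Send $k$ and then $j$ by Lemma~\ref{lem:channel}, each with error at most $p$, letting the decoded value of $k$ determine the length of the second block. The decoder returns the indicated sample.

The first block has length $O(\log(1/\eps))$, and an error in it adds $O(p\zeta^{-n})=o(1)$ to the expected length. The total length is bounded, and its expectation is at most $(1+\eta)R'/\capy+O(\log(1/\eps))$. The risk is at most
\[
 \E(\sqrt t+\zeta)^2+3pD^2\le\eps'+K'\zeta,
\]
where $K'$ depends only on $D$. Choose $K>K'$ and apply Theorem~\ref{thm:codes}. This proves~\eqref{eq:mean}.

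Finally, if $\ent(r)/\log(1/r)\to\infty$, then~\eqref{eq:sandwich} gives $\rd^\star(\eps)/\log(1/\eps)\to\infty$. Since $\eta$ is arbitrary,~\eqref{eq:shannon} follows.
\end{proof}

\section{Proof of the Sobolev Corollary}
The entropy calculation is known in substance \citep{donoho2000,dumer2004}; we include it to fix the constant.

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
Sobolev embedding gives Assumption~\ref{ass}(i). Let $\lambda_j$ be the increasing eigenvalues of the form $\int|D^{m+1}V|^2$ relative to $\int|\nabla V|^2$ on $H_0^{m+1}$. Then $\F_0$ is an ellipsoid for $\rho$, with semiaxes $a_j=S\lambda_j^{-1/2}$. Weyl's law for this pair of forms states that $\#\{j:\lambda_j\le\lambda\}\sim(2\pi)^{-n}\omega_n^2\lambda^{n/(2m)}$ \citep{birman1980}. Thus
\[
 J(r):=\#\{j:a_j>r\}\sim\frac{\omega_n^2}{(2\pi)^n}\Bigl(\frac Sr\Bigr)^{n/m},\qquad
 \Sigma(r):=\sum_{a_j>r}\log\frac{a_j}r=\int_r^\infty\frac{J(t)}t\,dt\sim\frac mnJ(r).
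\]

For the lower bound, take the uniform prior on the section spanned by the first $J=J(r)$ axes. Its differential entropy is $\log\omega_J+\sum_{j\le J}\log a_j$, where $\omega_J$ is the volume of the unit ball of $\R^J$. An error vector in $\R^J$ with mean square at most $r^2$ has entropy at most $\frac J2\log(2\pi er^2/J)$. Stirling's formula gives
\[
 \rd^\star(r^2)\ge\Sigma(r)-O(\log J).
\]

For the upper bound, fix $0<\eta<1$. Group the axes in $(r(1+\eta)^{b-1},r(1+\eta)^b]$ into block $b$, for $1\le b\le k=O_\eta(\log(1/r))$, and put the remaining axes in block $0$. For a point $x$ of the ellipsoid, let $w_b=\sum_{j\text{ in block }b}x_j^2/a_j^2$, so that $\sum_bw_b\le1$. For $b\ge1$, round $w_b$ up to a positive multiple $\bar w_b$ of $\eta/k$. Block $b$ of $x$ lies in a ball of radius $r(1+\eta)^b\sqrt{\bar w_b}$.

A ball in $\R^j$ can be covered by at most $Cj^3t^j$ balls whose radius is smaller by a factor $t\ge1$, with $C$ absolute \citep{rogers1963}. Use this to describe block $b$ within distance $r\sqrt{\bar w_b}$, and replace block $0$ by zero. The total squared error is at most $(1+\eta)r^2$. Projecting the centers onto the ellipsoid does not increase it. Counting the choices of $(\bar w_b)$ and of the centers gives
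\[
 \ent\bigl(r\sqrt{1+\eta}\bigr)\le\Sigma(r)+\eta J(r)+O_\eta\bigl(\log^2(1/r)\bigr).
\]
Since $\eta$ is arbitrary,~\eqref{eq:sandwich} yields $\rd^\star(r^2)\sim\ent(r)\sim\Sigma(r)$. Substitution in~\eqref{eq:hard} proves the corollary.
\end{proof}

\end{document}
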